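# A short proof of the dual sufficient conditions for a relative minimum in the calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Młynarska (1997) showed that, for a $C^2$ integrand, the Euler equation, the strengthened Legendre and Weierstrass conditions and a dual Riccati inequality yield a strong relative minimum. We prove this by one completed square and one comparison along a segment, without maximizing over velocities or using the implicit function theorem. The competing arcs are those generated by dual arcs in a tube about the reference one. This is the neighbourhood to which the original argument applies, and an example shows that the larger set printed there makes the statement false. We also show that the minimum is strict, that it extends to absolutely continuous arcs, and that the dual arcs need no regularity.

**Keywords:** calculus of variations, dual Riccati inequality, Weierstrass condition, strong relative minimum

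## 1. The dual approach to sufficiency

Let $L:[a,b]\times R^n\times R^n\to R$ be a $C^2$ function of the variables $(t,x,v)$, and fix $r,s\in R^n$. We study the problem

$$\text{minimize } J(x):=\int_a^b L(t,x(t),\dot x(t))\,dt\quad\text{subject to } x(a)=r,\ x(b)=s .$$

By a *feasible arc* we mean an absolutely continuous $x:[a,b]\to R^n$ with these end values. A function of $t$ *lies in* a subset of $[a,b]\times R^n$ if that subset contains its graph.

Two related methods derive the optimality of an arc $\bar x$ from a Riccati inequality. The first (Clarke, Zeidan, 1986; see also Zeidan, 1983) produces a function, quadratic in $x$, which satisfies the Hamilton-Jacobi inequality. It gives a strong local minimum. The second (Młynarska, 1997, Theorem 3.1) rests on the dual dynamic programming of Nowakowski (1992) and uses a function quadratic in a dual variable $p$. It gives a minimum relative to arcs of the form $\bar x+Q(p-\bar p)$, where the matrix $Q(t)$ may be singular. The dual approach was later applied to optimal control (Młynarska, 2001) and to the problem of Bolza (Galewska, 2003).

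The only proof of Młynarska's theorem known to us is the original one, which follows the plan of Clarke and Zeidan. It solves $p=L_v$ for the velocity by the implicit function theorem and patches the local solutions along $[a,b]$. It then identifies the solution as a maximizer, differentiates the maximum twice, and concludes by a separate verification proposition.

We omit these steps by keeping the velocity as an independent variable. After an exact derivative has been subtracted from the integrand, the Legendre and Riccati conditions say that an explicit function has a positive definite Hessian at the origin. The function is therefore positive nearby, and the Weierstrass condition carries this positivity outward along each ray of velocities. Apart from Taylor's formula, compactness and the fundamental theorem of calculus, the proof uses no outside result.

The ingredients have a long history. Subtracting an exact derivative and completing the square is Legendre's device (see Hager, 2024, for a recent account), developed into a general method by Carathéodory (1956) and Krotov (1996). The joint Hessian in state and control is used for weak minima by Maurer, Pickenhain (1995). Arguments that pass from near to distant velocities by the strengthened Weierstrass condition are classical (compare Hestenes, Reid, 1939, and Hestenes, 1966). The particular exact derivative is Młynarska's, and the inequality $G\ge0$ of Section 3 is her dual Hamilton-Jacobi inequality written out. Our contribution is the short derivation, together with Corollary 3.1 and the two examples.

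## 2. Sufficiency and the dual Riccati inequality

Fix a feasible arc $\bar x$ of class $C^1$. A bar over $L$ or one of its derivatives denotes evaluation at $(t,\bar x(t),\dot{\bar x}(t))$, and the argument $t$ is usually omitted. The matrix $L_{vx}$ has entries $\partial^2L/\partial v_i\partial x_j$, and $L_{xv}=L_{vx}^T$. Put $\bar p:=\bar L_v$ and

$$E(t,x,v,w):=L(t,x,w)-L(t,x,v)-\langle L_v(t,x,v),w-v\rangle .$$

We use four hypotheses, each for all $t\in[a,b]$. The first two are the Euler equation and the strengthened Legendre condition:

$$\dot{\bar p}=\bar L_x, \tag{1}$$

$$\bar L_{vv}>0. \tag{2}$$

Matrix inequalities refer to definiteness. Note that (1) makes $\bar p$ a $C^1$ function. The third hypothesis is the strengthened Weierstrass condition: for some $\rho>0$ independent of $t$,

$$E(t,x,v,w)\ge0\quad\text{if } |x-\bar x(t)|<\rho,\ \ |v-\dot{\bar x}(t)|<\rho,\ \ w\in R^n. \tag{3}$$

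To state the fourth, let

$$B:=\bar L_{vv}^{-1},\qquad A:=-B\bar L_{vx},\qquad C:=\bar L_{xx}-\bar L_{xv}B\bar L_{vx}.$$

We require a symmetric $n\times n$ matrix function $Q$ of class $C^1$ that satisfies the *dual Riccati inequality*

$$M:=-\dot Q+AQ+QA^T+B-QCQ<0. \tag{4}$$

The competing arcs are described by the tube about $\bar p$ and its image:

$$\begin{aligned}N(\bar p;\epsilon)&:=\{(t,p)\in[a,b]\times R^n:\ |p-\bar p(t)|<\epsilon\},\\ T_\epsilon&:=\{(t,\ \bar x(t)+Q(t)(p-\bar p(t))):\ (t,p)\in N(\bar p;\epsilon)\}.\end{aligned} \tag{5}$$

Formula (17) of Młynarska (1997), read literally, defines $N(\bar p;\epsilon)$ as the larger set $[a,b]\times\bigcup_\tau\{p:|p-\bar p(\tau)|<\epsilon\}$. The Taylor and compactness arguments of that paper cover only a neighbourhood of the graph of $\bar p$, that is, a tube as in (5). The literal reading cannot be kept, since it makes the theorem false.

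EXAMPLE 2.1 Take $n=1$, $[a,b]=[0,1]$, $r=s=0$, $\bar x=0$ and

$$L=\tfrac12v^2-x^4+6(x+tv),\qquad Q(t)=2t.$$

Then $\bar p=6t$, $E=\frac12(w-v)^2$, $A=C=0$, $B=1$ and $M=-1$, so (1)-(4) hold. For every $\epsilon>0$ the constant function $p=6=\bar p(1)$ lies in the larger set. It generates the feasible arc $x=Q(p-\bar p)=12t(1-t)$, for which

$$J(x)=24-\frac{12^4}{630}=-\frac{312}{35}<0=J(\bar x).$$

If $Q$ is invertible throughout $[a,b]$, then $P=Q^{-1}$ satisfies $\dot P+PA+A^TP+PBP-C=PMP<0$, which is the Riccati inequality of Clarke and Zeidan. In general there is no such reduction to the classical theorem, because (1)-(4) do not imply even a weak local minimum.

EXAMPLE 2.2 Take $n=1$, $[a,b]=[-1,1]$, $r=s=0$, $\bar x=0$, $\eta>0$ and

$$L=\frac{v^2}{2}-\frac{x^2}{2(4t^2+\eta)},\qquad Q(t)=2t.$$

Conditions (1)-(3) hold, and $M=-\eta/(4t^2+\eta)<0$. For $y=1-t^2$ we have $J(y)\to-\infty$ as $\eta\downarrow0$. Hence, if $\eta$ is small, $J(\lambda y)=\lambda^2J(y)<0=J(\bar x)$ for all $\lambda\ne0$.

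## 3. The main results

For $t\in[a,b]$ and $q,u\in R^n$, define

$$G(t,q,u):=L(t,\bar x+Qq,\dot{\bar x}+u)-\bar L-\langle\bar L_x,Qq\rangle-\langle\bar p+q,u\rangle+\tfrac12\langle q,\dot Qq\rangle . \tag{6}$$

The variables $q$ and $u$ stand for $p-\bar p$ and $\dot x-\dot{\bar x}$. We first show that $G$ is nonnegative for small $q$, and then that its integral equals $J(x)-J(\bar x)$.

PROPOSITION 3.1 *If (2)-(4) hold, there is $\epsilon>0$ such that $G(t,q,u)\ge0$ for all $t\in[a,b]$, $|q|<\epsilon$ and $u\in R^n$, with equality only for $q=u=0$.*

**Proof.** *Small $u$.* The function $G$ and its first two derivatives in $(q,u)$ are continuous in $(t,q,u)$. At $q=u=0$, both $G$ and its gradient in $(q,u)$ vanish. With $h:=Qq$, the quadratic form of its Hessian there is

$$\langle u,\bar L_{vv}u\rangle+2\langle u,\bar L_{vx}h-q\rangle+\langle h,\bar L_{xx}h\rangle+\langle q,\dot Qq\rangle .$$

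Completing the square with $w:=u-Ah-Bq$ turns this into

$$\langle w,\bar L_{vv}w\rangle+\langle h,Ch\rangle-2\langle q,Ah\rangle-\langle q,Bq\rangle+\langle q,\dot Qq\rangle=\langle w,\bar L_{vv}w\rangle-\langle q,Mq\rangle,$$

which is positive definite in $(q,u)$ by (2) and (4). Since $[a,b]$ is compact, there is $\delta>0$ such that the Hessian stays positive definite for all $t$ and all $|q|,|u|\le\delta$. Taylor's formula gives

$$G(t,q,u)>0\quad\text{for } |q|,|u|\le\delta,\ \ (q,u)\ne(0,0). \tag{7}$$

We take $\delta$ so small that also $\delta<\rho$ and $\delta\max_t\|Q(t)\|<\rho$.

*Large $u$.* By (7), the continuous function $G(t,q,z)-G(t,q,0)$ is positive on the compact set where $t\in[a,b]$, $q=0$, $|z|=\delta$. So there is $\epsilon\in(0,\delta]$ such that, for all $t$,

$$G(t,q,z)>G(t,q,0)\quad\text{for } |q|<\epsilon,\ \ |z|=\delta. \tag{8}$$

Fix $t$, $|q|<\epsilon$ and $|u|>\delta$. Put $g:=G(t,q,\cdot)$, $\lambda:=\delta/|u|$ and $z:=\lambda u$. The function $g$ differs from $L(t,\bar x+Qq,\dot{\bar x}+\cdot)$ by an affine function, so (3) gives

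$$g(y)\ge g(z)+\langle\nabla g(z),y-z\rangle\quad\text{for all } y\in R^n.$$

Adding the cases $y=u$ and $y=0$ with weights $\lambda$ and $1-\lambda$, we get

$$\lambda g(u)+(1-\lambda)g(0)\ge g(z).$$

Now $g(0)<g(z)$ by (8), so $g(u)>g(z)$, and $g(z)>0$ by (7). ∎

The next statement is Theorem 3.1 of Młynarska (1997), with $N(\bar p;\epsilon)$ as in (5). The original asserts the non-strict inequality for competing arcs of class $C^1$.

THEOREM 3.1 *Let $L$ be of class $C^2$, let $\bar x$ be a feasible $C^1$ arc satisfying (1)-(3), and let $Q$ be a symmetric $C^1$ solution of (4). Then there is $\epsilon>0$ with the following property. If $x$ is a feasible arc and*

$$x(t)=\bar x(t)+Q(t)(p(t)-\bar p(t)),\qquad t\in[a,b],$$

*for an absolutely continuous $p$ lying in the tube $N(\bar p;\epsilon)$, then $J(x)$ exists in $(-\infty,+\infty]$ and $J(x)\ge J(\bar x)$. Equality holds only for $x=\bar x$.*

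**Proof.** Take $\epsilon$ from Proposition 3.1, and put $q:=p-\bar p$ and $h:=x-\bar x=Qq$. The function

$$\varphi:=\langle\bar p,h\rangle+\tfrac12\langle q,h\rangle$$

is absolutely continuous, and it vanishes at $a$ and $b$ because $h$ does. By the symmetry of $Q$, we have $\langle\dot q,h\rangle=\langle q,Q\dot q\rangle=\langle q,\dot h-\dot Qq\rangle$ almost everywhere. Together with (1), this gives

$$\dot\varphi=\langle\bar L_x,h\rangle+\langle\bar p+q,\dot h\rangle-\tfrac12\langle q,\dot Qq\rangle\quad\text{a.e.} \tag{9}$$

By (6), therefore, $L(t,x,\dot x)=\bar L+\dot\varphi+G(t,q,\dot h)$ a.e. The first two terms on the right are integrable and the third is nonnegative. Hence $J(x)$ exists and

$$J(x)-J(\bar x)=\int_a^bG(t,q(t),\dot h(t))\,dt\ge0 .$$

Equality forces $\dot h=0$ a.e., that is, $x=\bar x$. ∎

This completes the proof of the theorem. A short additional argument removes the regularity assumption on $p$, so that $\bar x$ is a minimum relative to the whole set $T_\epsilon$.

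COROLLARY 3.1 *Under the assumptions of Theorem 3.1, and with $\epsilon$ from Proposition 3.1, $J(x)>J(\bar x)$ for every feasible arc $x\ne\bar x$ lying in $T_\epsilon$.*

**Proof.** Put $h:=x-\bar x$, and let $q(t)$ be the solution of $Q(t)q=h(t)$ of least norm, so that $|q(t)|<\epsilon$. The preceding proof applies once we know that $\varphi$ is absolutely continuous and satisfies (9). For $\psi:=\langle q,h\rangle$, the symmetry of $Q$ gives

$$\psi(\tau)-\psi(t)=\langle q(\tau)+q(t),\,h(\tau)-h(t)\rangle-\langle q(t),\,(Q(\tau)-Q(t))\,q(\tau)\rangle . \tag{10}$$

Since $q$ is bounded and $h$ and $Q$ are absolutely continuous, $\psi$ is absolutely continuous.

The graph of $q$, like any subset of $R^{n+1}$, has at most countably many isolated points. Thus, for almost every $t$, the derivatives $\dot\psi(t)$ and $\dot h(t)$ exist and there are $\tau_k\to t$, $\tau_k\ne t$, with $q(\tau_k)\to q(t)$. Putting $\tau=\tau_k$ in (10), dividing by $\tau_k-t$ and passing to the limit, we obtain

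$$\dot\psi=2\langle q,\dot h\rangle-\langle q,\dot Qq\rangle\quad\text{a.e.}$$

So $\varphi=\langle\bar p,h\rangle+\frac12\psi$ is absolutely continuous and, by (1), satisfies (9). ∎
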